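# Broadcast Joint Source-Channel Coding with an Unknown Number of Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rowan, Phan and Khisti showed that broadcasting a source to $K$ decoders, only one of which has to succeed, yields a codebook diversity gain and a channel diversity gain. We determine how much of each survives when the encoder does not know $K$. We treat finite-alphabet memoryless sources and channels without side information. A larger set of decoders must recover more segments of the source, each within the same distortion. For fixed numbers of decoders and channels with a unique positive dispersion, we find the exact second-order region. For two exponential numbers $K_1\le K_2$ and error tolerances summing to less than one, we find the exact rate region. To first order, an encoder that is optimal for $K_1$ can then gain exactly $\ln(K_2/K_1)$ nats from $K_2$ decoders, which is the codebook diversity gain alone. Under the same condition on the tolerances, we also find the price of channel diversity for regular channels with positive entries. If a lone decoder is left $\Delta$ nats short of capacity over $n$ channel uses, and $n/\Delta\ll\ln K\ll\Delta$, then $K$ decoders can exceed capacity by $(1+o(1))\sqrt{2\kappa\Delta\ln K}$ nats and no more, where $\kappa$ has a single-letter formula.

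## I. Introduction

In the broadcast joint source-channel coding (JSCC) problem of Rowan, Phan and Khisti [1], one codeword reaches $K$ isolated decoders through independent copies of a channel. Transmission succeeds if any decoder meets the distortion constraint. By extending the Poisson matching lemma [2], they obtain two gains over point-to-point JSCC [3]. Disjoint codebooks give a *codebook diversity gain* of $\ln K$ nats. A shared codebook lets the decoder with the best noise realization succeed, giving a *channel diversity gain* of order $\sqrt n$ in $n$ channel uses. To turn either gain into rate, their schemes choose the amount of source to encode as a function of $K$. We ask how far these results can be strengthened to hold for several values of $K$ with a single encoder.

The question arises whenever a transmitter cannot count its listeners. A base station may send a sequence of frames to a field of sensors, an unknown number of which are awake. One sensor should recover the first frames, and the best of many sensors should recover more.

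Delivering a variable-length prefix over an uncertain channel is the subject of variable-rate coding [4] and of broadcasting with degraded message sets [5]. Converses for serving two different channels with one source-channel code appear in [6], [7], and limits on protecting some message bits better than others appear in [8]. In our problem every decoder has the same known channel. Only the number of attempts is uncertain, and the rates of interest lie above capacity. For one known, exponentially large $K$, the optimal rate is the inverse of the Dueck–Körner exponent [9]. We know of no earlier result on serving several values of $K$, and [1] contains no converse.

Our main finding is that codebook diversity follows the actual number of decoders, whereas channel diversity is fixed when the encoder is designed. The reason is that a code which is efficient for a small population leaves little information in the channel output about the rest of the source. A variance inequality shows that this remainder also fluctuates very little, so a lucky decoder cannot extract much more of it. We derive the exact tradeoffs for fixed, exponential and intermediate $K$, and evaluate them on the binary symmetric channel (BSC) used in [1].

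## II. Problem Setup

Alphabets are finite and logarithms are natural. The channel $p(y|x)$ is memoryless and has capacity $C>0$. For an input law $P$ with information density $\iota$, write
$$I(P)=\mathbb E[\iota(X;Y)],\qquad V(P)=\mathbb E[\operatorname{Var}(\iota(X;Y)\mid X)].$$
If $p_{\min}$ is the smallest nonzero transition probability, then $\ln p_{\min}\le\iota(x;y)\le-\ln P(x)$ on the support. Hence $V(P)$ is continuous and $\mathbb E|\iota|^3$ is bounded uniformly in $P$. The channel has *unique dispersion* $V$ if $V(P)=V$ for every capacity-achieving $P$.

The source $W_1,W_2,\dots$ is iid. The distortion $d$ is a per-letter average, and every letter has a zero-distortion reproduction. Fix $D$ with $R=R(D)>0$. Let $\jmath(w^m)$ be the sum of the $D$-tilted informations of the letters, with mean $mR$ and variance $m\mathcal V$. Let $P_Z$ be the optimal reproduction law and $\mathcal B_D$ the distortion ball. We assume that
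$$\mathbb E\big[e^{\jmath(W^m)}\mathbf 1\{d(W^m,z^m)\le D\}\big]\le1\quad\text{for all }m,\ z^m,\tag{1}$$
$$\Pr\big[-\ln P_Z^m(\mathcal B_D(W^m))\le\jmath(W^m)+c\ln m\big]\to1.\tag{2}$$
Both hold under the conditions in [1], namely $0<D<\min_z\mathbb E\,d(W,z)$ and a unique optimal test channel. Indeed, (2) follows from [10, Lem. 2]. Inequality (1) follows from Csiszár's bound $\mathbb E\,e^{\jmath(W)+R'(D)(d(W,z)-D)}\le1$, also stated in [10]. Both are immediate for lossless coding, with $\jmath=-\ln P_W$ and $P_Z=P_W$. By (2) and random coding, $m=O(n)$ letters can be described in $mR+\omega$ nats with vanishing error whenever $\omega/\sqrt n\to\infty$.

An *$L$-level code* has lengths $m_1\le\dots\le m_L$ and populations $K_1\le\dots\le K_L$. Segment $\ell$ consists of letters $m_{\ell-1}+1,\dots,m_\ell$, where $m_0=0$. A single encoder, which may use private randomness, maps $W^{m_L}$ to $X^n$. At level $\ell$, each of $K_\ell$ decoders applies its own map to its own independent channel output. The maps may depend on $\ell$, so only the encoder is ignorant of the population.

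A level-$\ell$ decoder succeeds if it reproduces each of segments $1,\dots,\ell$ within distortion $D$. We write $P_{e,\ell}$ for the probability that none succeeds. The case $L=1$ is the problem of [1]. Constraining each segment separately makes no difference for lossless coding, but our converses use it in the lossy case.

Let $S=(W^{m_L},X^n)$, and let $s_\ell(S)$ be the conditional probability of success at level $\ell$. The letter $c$ denotes constants depending only on the source, the channel and the error tolerances. The symbols $O_P$ and $o_P$ denote orders in probability.

## III. Main Results

### A. Second-Order Analysis

We begin with fixed populations, which is the regime of [1, Ths. 3 and 4]. Let $\Phi$ be the standard normal cdf and let $G\sim\mathcal N(0,C\mathcal V/R)$.

**Theorem 1.** *Suppose the channel has unique dispersion $V>0$. Fix $K_1,\dots,K_L$ and $\theta_1<\dots<\theta_L$, and let $m_\ell R=nC+\theta_\ell\sqrt n+o(\sqrt n)$. Codes with $\limsup P_{e,\ell}\le\varepsilon_\ell$ for all $\ell$ exist if and only if some random variable $\Lambda\in\{1,\dots,L\}$, jointly distributed with $G$, satisfies*
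$$1-\varepsilon_\ell\le\mathbb E\left[\mathbf 1\{\Lambda\ge\ell\}\left(1-\Phi\Big(\frac{\theta_\Lambda+G}{\sqrt V}\Big)^{K_\ell}\right)\right],\qquad 1\le\ell\le L.\tag{3}$$

Thus the best an encoder can do is to commit to a level $\Lambda$ and send those segments as one indivisible message. Layering does not help.

For $L=1$, the optimal error is $\varepsilon^*(K,\theta)=\mathbb E[\Phi((\theta+G)/\sqrt V)^K]$, which is the value achieved in [1, Th. 4] with a shared codebook. The right side of (3) equals $1-\varepsilon^*(K_\ell,\theta_\ell)$ only if $\Lambda=\ell$ almost surely. The converse also holds along subsequences, so we obtain the following.

**Corollary 1.** *In Theorem 1, if $P_{e,\ell}\to\varepsilon^*(K_\ell,\theta_\ell)$, then $P_{e,\ell'}\to1$ for every $\ell'>\ell$, however large the fixed number $K_{\ell'}$ is.*

### B. Exponentially Many Decoders

Let $L=2$ and $K_\ell=\lceil e^{n\rho_\ell}\rceil$, where $0\le\rho_1\le\rho_2$. Call $(r_1,r_2)$ *achievable* if there are codes with $m_\ell R/n\to r_\ell$ and $\limsup P_{e,\ell}\le\varepsilon_\ell$.

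**Theorem 2.** *Let $\varepsilon_1,\varepsilon_2>0$ and $\varepsilon_1+\varepsilon_2<1$. A pair $0\le r_1\le r_2$ lies in the closure of the achievable set if and only if some law of $(U,X,\tilde Y_1,\tilde Y_2)$, with $U$ finite, satisfies*
$$\xi_\ell:=D_{\rm KL}(P_{\tilde Y_\ell|U,X}\,\|\,p\mid P_{U,X})\le\rho_\ell,\qquad\ell=1,2,\tag{4}$$
*and, with $a_\ell=\rho_\ell-\xi_\ell$,*
$$r_1\le I(U;\tilde Y_1)+a_1,\tag{5a}$$
$$r_2\le I(U,X;\tilde Y_2)+a_2,\tag{5b}$$
$$r_2\le I(U;\tilde Y_1)+a_1+I(X;\tilde Y_2|U)+a_2.\tag{5c}$$

Population $\ell$ spends the exponent $\xi_\ell$ on finding a favorable channel realization and spends $a_\ell$ on disjoint codebooks. A condition on the tolerances is necessary. If $\varepsilon_1+\varepsilon_2>1$, the encoder can toss a coin to decide which population to serve.

To separate the two gains, define $\Psi(P_{X,\tilde Y})=H(\tilde Y)+\mathbb E\ln p(\tilde Y|X)$ and
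$$\Gamma(\rho)=\max\big\{\Psi(P_{X,\tilde Y}):D_{\rm KL}(P_{\tilde Y|X}\|p\mid P_X)\le\rho\big\}.\tag{6}$$
Since $I(U,X;\tilde Y_\ell)-\xi_\ell=\Psi(P_{X,\tilde Y_\ell})$, the optimal rate for a known population is $\rho+\Gamma(\rho)$, in agreement with [9]. The term $\rho$ is the gain of the disjoint scheme in [1]. The term $\Gamma(\rho)-C$ is the further gain available from channel diversity.

**Corollary 2.** *In Theorem 2, if $r_1=\rho_1+\Gamma(\rho_1)$, then the largest possible $r_2$ is $\rho_2+\Gamma(\rho_1)$.*

The proof is in Appendix D. In particular, on every discrete memoryless channel, the gain $\ln K$ of [1] is first-order optimal among encoders that achieve capacity for a lone decoder.

### C. The Price of Channel Diversity

Now let $K_1=1$ and $K_2=K$. Define the lone decoder's loss $\Delta=nC-m_1R\ge0$ and the population's gain $g=m_2R-nC$.

Call the channel *regular* if it has a unique dispersion $V>0$ and some capacity-achieving input $P^*$ has full support. For a Markov chain $U\to X\to Y$ through the channel, put
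$$\phi_t=\iota(X;Y)-t\,\iota(U;Y),\qquad v_t=\mathbb E[\operatorname{Var}(\phi_t\mid U,X)].$$
Define
$$\kappa(0)=\sup_{P:\,I(P)>0}\frac{V(P)}{I(P)},\qquad\kappa(\tau)=\frac1\tau\sup_{P_{U,X}}\min_{0\le t\le1}v_t\quad(0<\tau\le C),\tag{7}$$
where the second supremum is over finite $U$ with $I(X;Y)=C$ and $I(X;Y|U)\le\tau$.

**Theorem 3.** *Let the channel be regular with all $p(y|x)>0$. Let $\varepsilon_1,\varepsilon_2>0$ and $\varepsilon_1+\varepsilon_2<1$, and consider codes with $P_{e,\ell}\le\varepsilon_\ell$.*

1. *For all $n$, $K$ and $\Delta\ge0$,*
$$g\le\ln K+c\sqrt{(\Delta+\sqrt n)\ln K}+c\sqrt n.\tag{8}$$
2. *If $\Delta/n\to\tau\in[0,C]$, $\ln K=o(\Delta)$ and $\Delta\ln K/n\to\infty$, then the largest gain is*
$$g=(1+o(1))\sqrt{2\kappa(\tau)\,\Delta\ln K}.\tag{9}$$

*Moreover, $V/C\le\kappa(\tau)\le\kappa(0)<\infty$ and $\kappa(C)=V/C$.*

Taking $m_1=0$ gives the gain $\sqrt{2nV\ln K}$ of an encoder that knows $K$, for $1\ll\ln K\ll n$. By (8), keeping any fixed fraction of this sublinear gain costs the lone decoder a number of nats that is linear in $n$.

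## IV. Supporting Lemmas

The first lemma bounds the fluctuation of an information density by its mean, for an arbitrary code. Variance bounds of order $n$ were used in [11]. Here we need a bound that is $o(n)$ when the mutual information is $o(n)$.

**Lemma 1.** *Suppose $V(P)\le b_0+b_1I(P)$ for all $P$, where $b_0,b_1\ge0$. Let $(A,X^n)$ have any law, and let $Y^n$ be the channel output. Then*
$$\mathbb E\operatorname{Var}\left(\ln\frac{p(Y^n|X^n)}{P(Y^n|A)}\,\Big|\,A,X^n\right)\le b_0n+b_1I(X^n;Y^n|A).$$

The function $V(P)$ is continuous and vanishes wherever $I(P)$ does. By compactness, every $b_0>0$ therefore admits a finite $b_1$.

The second lemma is a finite-blocklength converse. It combines a change of measure in the manner of [12] with the single-letterization for degraded message sets [5], [13].

**Lemma 2.** *Suppose a two-level code has $P_{e,\ell}\le\varepsilon_\ell$, where $\varepsilon_1+\varepsilon_2<1$. Then some law with $|\mathcal U|\le2|\mathcal Y|+4$ satisfies (4) and (5) with*
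$$\rho_\ell=(\ln K_\ell+c)/n,\qquad r_\ell=(m_\ell R-c\sqrt{m_\ell})/n.$$

The third lemma applies the decoder grouping of [1] to a superposition code. Let $(U^n,X^n)$ be iid with law $P_{U,X}$. Fix a test $\mathcal A_1$ on $(u^n,y^n)$ and a test $\mathcal A_2$ on $(u^n,x^n,y^n)$. Let $q_\ell(u^n,x^n)$ be the probability that the channel output passes test $\ell$, and put
$$\beta_1=\max_{y^n}\Pr[(U^n,y^n)\in\mathcal A_1],\qquad\beta_2=\max_{y^n}\Pr[(U^n,X^n,y^n)\in\mathcal A_2],$$
$$\beta_3=\max_{u^n,y^n}\Pr[(u^n,X^n,y^n)\in\mathcal A_2\mid U^n=u^n].$$

**Lemma 3.** *Let the message $(i,j)\in[M_1]\times[M_2]$ have any law, and let $J_\ell N_\ell\le K_\ell$ for positive integers $J_\ell,N_\ell$. There is a code in which level 1 recovers $i$ and level 2 recovers $(i,j)$, with the two error probabilities summing to at most*
$$\sum_{\ell=1}^2\mathbb E(1-q_\ell)^{N_\ell}+\frac{(M_1-1)\beta_1}{J_1}+\frac{(M_1-1)M_2\beta_2+(M_2-1)\beta_3}{J_2}.\tag{10}$$

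The lemmas are proved in Appendices A–C.

## V. Proof of Theorem 1

Write $T_\ell=\jmath(W^{m_\ell})$ and $G_n=(T_1-m_1R)/\sqrt n$. Then $G_n$ converges in law to $G$. The later segments have length $O(\sqrt n)$, so
$$T_\ell=nC+\sqrt n(\theta_\ell+G_n)+o_P(\sqrt n).\tag{11}$$

### A. Converse

Fix $\ell\le\ell'$ and $\gamma>0$. We claim that the event
$$\mathcal E=\left\{s_{\ell'}(S)\ge\gamma,\quad s_\ell(S)\ge1-\Phi\Big(\frac{T_{\ell'}-nC}{\sqrt{nV}}\Big)^{K_\ell}+\gamma\right\}\tag{12}$$
has vanishing probability. Otherwise, after decreasing $\gamma$ and passing to a subsequence, $\Pr[\mathcal E]\ge\gamma$. Work under $P'=\Pr[\,\cdot\mid\mathcal E]$. This leaves the channel unchanged and multiplies probabilities by at most $1/\gamma$.

Let $A=W^{m_\ell}$, and let $B$ consist of the following letters up to $m_{\ell'}$. For a channel output $Y^n$, put
$$\iota_1=\ln\frac{P'(Y^n|A)}{P'(Y^n)},\qquad\iota_2=\ln\frac{p(Y^n|X^n)}{P'(Y^n|A)}.$$

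*Step 1: Success requires information.* For any fixed decoder,
$$P'[A\text{ is reproduced within }D,\ \iota_1<\jmath(A)-\ln n]\le1/(\gamma n),\tag{13}$$
$$P'[B\text{ is reproduced within }D,\ \iota_2<\jmath(B)-\ln n]\le1/(\gamma n).\tag{14}$$
On the event in (14), we have $p(y^n|x^n)\le P'(y^n|a)e^{\jmath(b)}/n$. Sum over $x^n$, use $P'(a,b)\le P(a)P(b)/\gamma$, and apply (1) to the sum over $b$ for each $(a,y^n)$. This proves (14). The same argument with $P'(y^n|a)\le P'(y^n)e^{\jmath(a)}/n$ proves (13).

Both $s_\ell$ and $s_{\ell'}$ are at least $\gamma$ on $\mathcal E$. Markov's inequality and a union bound over decoders now show that, with probability tending to one, $S$ satisfies
$$P'[\iota_1\ge\jmath(A)-\ln n\mid S]\ge\frac{\gamma}{2K_\ell},\qquad P'[\iota_2\ge\jmath(B)-\ln n\mid S]\ge\frac{\gamma}{2K_{\ell'}}.\tag{15}$$

*Step 2: Little information remains after $A$.* Lemma 1, applied to $\iota_2$ and to $\iota_1+\iota_2$, gives $\mathbb E\operatorname{Var}(\iota_1|S)=O(n)$. By Chebyshev's inequality, a variable with variance $\sigma^2$ that is at least $z$ with probability $q$ has mean at least $z-\sigma/\sqrt q$. Thus (15) gives
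$$\iota_1\ge\jmath(A)-O_P(\sqrt n)\ge nC-O_P(\sqrt n).$$
Also $P'[\iota_1\le-z]\le e^{-z}$, so the negative part of $\iota_1$ has mean at most one. Therefore $I(A;Y^n)\ge nC-o(n)$, and
$$I(X^n;Y^n|A)=I(X^n;Y^n)-I(A;Y^n)=o(n).$$

*Step 3: The remainder does not fluctuate.* Lemma 1 with arbitrarily small $b_0$ now gives $\mathbb E\operatorname{Var}(\iota_2|S)=o(n)$. Combining this with (15) as in Step 2 yields $\iota_2\ge\jmath(B)-o_P(\sqrt n)$.

This bound concerns only the channel output. It therefore holds at the level-$\ell$ decoders too, although they are not asked for $B$. Together with (13), it shows that outside an event of vanishing probability, every successful level-$\ell$ decoder has
$$\iota_1+\iota_2\ge T_{\ell'}-o(\sqrt n).\tag{16}$$

*Step 4: Normal approximation.* Let $Q_{x^n}$ be the product output law induced by the type of $x^n$. For any law $Q$ and any $z>0$, we have $P'[P'(Y^n)<zQ(Y^n)]\le z$. A union bound over types gives, with probability tending to one,
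$$\iota_1+\iota_2\le\ln\frac{p(Y^n|X^n)}{Q_{X^n}(Y^n)}+O(\ln n).$$
Furthermore, uniformly in $x^n$ and $z$,
$$\Pr\left[\ln\frac{p(Y^n|x^n)}{Q_{x^n}(Y^n)}\ge nC+z\sqrt n\ \Big|\ X^n=x^n\right]\le1-\Phi(z/\sqrt V)+o(1).\tag{17}$$
Indeed, a sequence violating (17) by a fixed amount has $z$ bounded below, and we may assume that its types converge to some $P$. If $I(P)<C$, the left side vanishes by Chebyshev's inequality. If $I(P)=C$, the sum has mean at most $nC$ and variance $n(V+o(1))$, and the Berry–Esseen theorem gives (17).

The outputs are independent given $S$. Hence (16) and (17) imply
$$s_\ell(S)\le1-\Phi\big((T_{\ell'}-nC)/\sqrt{nV}\big)^{K_\ell}+o_P(1).$$
This contradicts the definition of $\mathcal E$ and proves the claim.

Now let $\gamma=\gamma_n\to0$ slowly enough that the claim holds for all pairs $\ell\le\ell'$. Let $\Lambda_n$ be the largest level with $s_{\Lambda_n}(S)\ge\gamma_n$, or $1$ if there is none. By (11) and the claim,
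$$s_\ell(S)\le\mathbf 1\{\Lambda_n\ge\ell\}\Big(1-\Phi\big((\theta_{\Lambda_n}+G_n)/\sqrt V\big)^{K_\ell}\Big)+o_P(1).$$
Taking expectations along a subsequence on which $(G_n,\Lambda_n)$ converges in law gives (3).

### B. Achievability

Using private randomness and a quantile coupling, the encoder generates $(G,\Lambda)$ with the prescribed law and with $G_n-G=o_P(1)$.

For each level $\ell$, draw an iid sequence of reproductions from $P_Z^{m_\ell}$. Let $N$ be the first index in sequence $\Lambda$ that reproduces each of segments $1,\dots,\Lambda$. Applying (2) to each segment gives $\ln N\le T_\Lambda+O(\ln n)\le2nC$ with probability tending to one.

Draw channel codewords $X^n(\ell,i)$, for $i\le e^{2nC}$, iid from a capacity-achieving law $P$. Send $X^n(\Lambda,N)$. Each decoder looks for the unique pair with
$$\iota(X^n(\ell,i);Y^n)\ge\ln i+2\ln n.$$
The probability that some wrong pair passes is at most $L\sum_i1/(in^2)=O(1/n)$. The type of the transmitted codeword is within $n^{-1/4}$ of $P$ with probability tending to one. Fix codebooks for which all the exceptional events above have total probability $o(1)$.

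Given a codeword of such a type, the decoders' information densities are independent and asymptotically normal, with mean $nC$ and variance $n(V+o(1))$. Level $\ell\le\Lambda$ succeeds if one of its $K_\ell$ decoders passes the threshold. By (11), its success probability is at least the right side of (3) minus $o(1)$. ∎

## VI. Proof of Theorem 2

The converse follows from Lemma 2, applied with slightly larger tolerances, by taking a convergent subsequence of laws.

For achievability, fix a law satisfying (4) and (5). If $\xi_\ell>0$, we may assume $\xi_\ell<\rho_\ell$. To arrange this, mix $P_{\tilde Y_\ell|U,X}$ with a small amount of $p$, which changes the bounds (5) arbitrarily little.

Fix a small $\eta>0$. Take $N_\ell=\lceil e^{n(\xi_\ell+\eta)}\rceil$ if $\xi_\ell>0$, and $N_\ell=1$ otherwise. Put $J_\ell=\lfloor K_\ell/N_\ell\rfloor$. Let the two tests accept joint types within $n^{-1/4}$ of $P_{U,\tilde Y_1}$ and $P_{U,X,\tilde Y_2}$ respectively.

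By the method of types [13], $q_\ell\ge e^{-n\xi_\ell-o(n)}$ with probability tending to one. If $\xi_\ell=0$, then $q_\ell\to1$ in probability. The quantities $\beta_1,\beta_2,\beta_3$ have exponents at least $I(U;\tilde Y_1)$, $I(U,X;\tilde Y_2)$ and $I(X;\tilde Y_2|U)$ respectively.

Let $r_0=\min\{r_2,I(U;\tilde Y_1)+a_1\}$, so that $r_0\ge r_1$, and take
$$M_1=\lceil e^{n(r_0-2\eta)}\rceil,\qquad M_2=\lceil e^{n(r_2-r_0-2\eta)}\rceil.$$
By (5), every term of (10) vanishes. Compress the two segments separately and concatenate their descriptions. Let the index $i$ carry the beginning of this string, including the whole first description, and let $j$ carry the rest. This achieves a pair within $O(\eta)$ of $(r_1,r_2)$. ∎

## VII. Proof of Theorem 3

All output probabilities are at least $p_{\min}$, so all single-letter information densities are uniformly bounded. For an output law $Q$, Pinsker's inequality gives $\max_y\ln^2(p(y|x)/Q(y))\le c\,D_{\rm KL}(p(\cdot|x)\|Q)$. Hence $\kappa(0)<\infty$.

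Since $\phi_1=\iota(X;Y|U)$, we have
$$v_1=\mathbb E\,V(P_{X|U})\le\kappa(0)\,I(X;Y|U),\tag{18}$$
so $\kappa(\tau)\le\kappa(0)$. Letting $U$ be a copy of $X$ erased with probability $\tau/C$ gives $\kappa(\tau)\ge V/C$. Since $v_0=V$, equality holds at $\tau=C$.

### A. Converse

Take the law given by Lemma 2, and let $Y$ be the true channel output for $X$. Information densities below refer to the law of $(U,X,Y)$. Nonnegativity of divergence and data processing give
$$I(U;\tilde Y_1)-\xi_1\le\mathbb E\,\iota(U;\tilde Y_1),$$
$$I(U,X;\tilde Y_2)-\xi_2\le\mathbb E\,\phi_0(U,X,\tilde Y_2),\qquad I(X;\tilde Y_2|U)-\xi_2\le\mathbb E\,\phi_1(U,X,\tilde Y_2).$$
As $K_1=1$, we have $\xi_1\le c/n$. Pinsker's inequality therefore gives $I(U;\tilde Y_1)+a_1\le I(U;Y)+c/\sqrt n$. By (5a),
$$nI(X;Y|U)\le nC-nI(U;Y)\le\Delta+c\sqrt n.\tag{19}$$

Next, the shift $\sigma_t=\mathbb E\phi_t(U,X,\tilde Y_2)-\mathbb E\phi_t(U,X,Y)$ satisfies
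$$\sigma_t\le\min\big\{c\sqrt{v_t\xi_2},\ \sqrt{2v_t\xi_2}+c\xi_2\big\}.\tag{20}$$
For the first bound, the oscillation of $\phi_t(u,x,\cdot)$ is at most $2/\sqrt{p_{\min}}$ times its conditional standard deviation. Apply Pinsker's inequality for each $(u,x)$, followed by Cauchy–Schwarz.

For the second bound, let $\bar\phi_t=\phi_t-\mathbb E[\phi_t|U,X]$. The variational formula for divergence and Bernstein's moment bound [14] give
$$z\sigma_t\le\xi_2+\ln\mathbb E e^{z\bar\phi_t}\le\xi_2+\frac{z^2v_t}{2(1-cz)},\qquad0<z<1/c.$$
Optimizing over $z$ proves (20).

Inequality (5b) implies $m_2=O(n+\ln K)$. Adding $1-t$ times (5b) to $t$ times (5c) now yields
$$g\le-n\big(C-I(X;Y)\big)+\ln K+n\sigma_t+c\sqrt{n+\ln K}.\tag{21}$$
Take $t=1$, and use (18), (19) and $n\xi_2\le\ln K+c$. The first bound in (20) gives (8).

Under the hypotheses of part 2, we have $K\to\infty$ and $\Delta/\sqrt n\to\infty$. Both $\sqrt n$ and $\ln K$ are $o(\sqrt{\Delta\ln K})$. The second bound in (20) therefore gives the upper bound in (9) when $\tau=0$.

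For $\tau>0$, we may assume $g\ge0$, and then (21) forces $I(X;Y)\to C$. By (19), every subsequential limit of $P_{U,X}$ is feasible in (7). The quantity $v_t$ is continuous in $P_{U,X}$. Using in (21) the value of $t$ that minimizes $v_t$ at the limit gives the upper bound in (9).

### B. Achievability

Fix a small $\eta>0$. We will choose a law $P_{U,X}$ with $I(X;Y)=C$, a function $h(u,x,y)$ with $\mathbb E[h|U,X]=0$ and $\max|h|\to0$, and a number $g_0$ of order $\sqrt{\Delta\ln K}$. They may depend on $n$, and they will satisfy
$$nI(X;Y|U)\le(1-\eta)\Delta,\qquad\tfrac n2\mathbb Eh^2\le(1-\eta)\ln K,\qquad n\,\mathbb E[h\phi_t]\ge g_0\ \ (t=0,1).\tag{22}$$

We first show that (22) makes the gain $(1-o(1))g_0$ achievable. Choose $\omega$ with $\sqrt n\ll\omega\ll g_0$. Apply Lemma 3 with $J_1=J_2=N_1=1$, $N_2=K$ and
$$\mathcal A_1=\{\iota(u^n;y^n)\ge nI(U;Y)-\omega\},$$
$$\mathcal A_2=\{\iota(x^n;y^n)\ge nC+g_0-\omega,\ \ \iota(x^n;y^n|u^n)\ge nI(X;Y|U)+g_0-\omega\}.$$
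By Markov's inequality, each $\beta_i$ is at most $e^{-z}$, where $z$ is the corresponding threshold. The last two terms of (10) therefore vanish if, up to rounding,
$$\ln M_1=nI(U;Y)-2\omega,\qquad\ln M_2=nI(X;Y|U)+g_0-2\omega.$$

Chebyshev's inequality gives $q_1\to1$ in probability. It also shows that test $\mathcal A_2$ is passed with probability tending to one under the tilted channel $p(y|x)(1+h(u,x,y))$. Under that channel, the log-likelihood ratio $\sum_i\ln(1+h)$ has mean at most $(1-\eta+o(1))\ln K$ and variance $O(\ln K)$. Changing measure gives $q_2\ge\frac12K^{-1+\eta/2}$ with probability tending to one. Thus (10) vanishes.

Finally, $\ln M_1\ge m_1R+\omega$ for large $n$, and $\ln(M_1M_2)=nC+g_0-4\omega$. Separate source coding, as in Section VI, gives the gain $g_0-O(\omega)$.

*The choice for $\tau>0$.* Take a nearly optimal law in (7). Independently with probability $2\eta$, replace $U$ by a flagged copy of $X$. This makes $I(X;Y|U)\le(1-2\eta)\tau$ and retains at least a fraction $1-2\eta$ of $\min_tv_t$. Let $t$ minimize the new $v_t$, and put
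$$h=\sqrt{\frac{2(1-\eta)\ln K}{nv_t}}\ \bar\phi_t.$$
The function $\bar\phi_t$ is the point of smallest $L^2$ norm on the segment from $\bar\phi_0$ to $\bar\phi_1$. Its inner product with either endpoint is therefore at least $v_t$. Hence (22) holds with $g_0=\sqrt{2(1-\eta)nv_t\ln K}$.

*The choice for $\tau=0$.* Take $P$ with $V(P)/I(P)$ close to $\kappa(0)$, and let $\alpha=(1-\eta)\Delta/(nI(P))$, which tends to zero. With probability $\alpha$, set $U=*$ and draw $X\sim P$. Otherwise draw $U=X$ from $(P^*-\alpha P)/(1-\alpha)$. This is a probability law for large $n$ because $P^*$ has full support. Then $P_X=P^*$ and $I(X;Y|U)=\alpha I(P)$. Put
$$h=\sqrt{\frac{2(1-2\eta)\ln K}{n\alpha V(P)}}\ \bar\phi_1\ \text{ on }\{U=*\},\qquad h=\sqrt{\frac{\eta\ln K}{nV}}\ \bar\phi_0\ \text{ elsewhere}.$$
Then $\frac n2\mathbb Eh^2\le(1-\eta)\ln K$. Since $\phi_1=0$ when $U\ne*$,
$$n\,\mathbb E[h\phi_1]=\sqrt{2(1-2\eta)n\alpha V(P)\ln K}=:g_0.$$
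Also $n\,\mathbb E[h\phi_0]\ge(1-o(1))\sqrt{\eta nV\ln K}-O(g_0)$, which exceeds $g_0$ because $\Delta=o(n)$. Thus (22) holds.

In both cases, letting $\eta\to0$ and approaching the supremum in (7) proves (9). ∎

## VIII. Numerical Example

Consider a BSC with crossover probability $0<\delta<1/2$. Put $\zeta=1-2\delta$ and $\lambda=\operatorname{artanh}\zeta$. Appendix E shows that
$$\kappa(0)=\frac VC\quad\Longleftrightarrow\quad\frac{2\lambda}{\zeta}-1\ge\frac{\lambda^2}{2C}.\tag{23}$$

For $\delta=0.05$, the value used in [1], the inequality reads $2.272\ge2.191$. Hence $\kappa(\tau)=V/C\approx0.833$ for every $\tau$. In the regime of (9), the fraction of the known-$K$ gain that can be kept is asymptotically $\sqrt{\Delta/(nC)}$. Keeping half of the gain costs the lone decoder 25% of capacity, and keeping nine tenths costs 81%. For $\delta=0.01$, the inequality fails because $3.69<4.14$, so small losses buy strictly more than this rule predicts.

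For exponentially many decoders the conflict is complete. Let $\rho_1=0<\rho_2$ and $r_2=\rho_2+\Gamma(\rho_2)$. Let $\delta'<\delta$ be the smallest crossover probability whose divergence from $\delta$ is at most $\rho_2$. Equality in (5b) forces $\Pr[\tilde Y_2\ne X]=\delta'$. By strict convexity in (4), this holds conditionally on every $(u,x)$.

Then (5c) requires $I(U;Y)\ge I(U;\tilde Y_2)$. However, $Y$ can be obtained by passing $\tilde Y_2$ through a noisy BSC. The strong data processing inequality [15] forces both informations to vanish, so $r_1=0$. On the BSC, an encoder that is optimal for exponentially many decoders delivers no positive rate to a lone decoder.

## IX. Conclusion

For memoryless sources with a distortion constraint on each segment, the two gains of [1] behave differently when the encoder does not know the number of decoders. Codebook diversity remains available beyond the design population. Further channel diversity must be paid for by the smaller population, and Theorems 1–3 give the exact exchange in three regimes. We have not treated side information, distortion averaged across segments, or the rate region for three or more exponential populations.

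## Appendix A. Proof of Lemma 1

It suffices to prove the bound for each value of $A$, which we omit from the notation. Let $Y_{\sim i}$ denote all outputs except $Y_i$, and let $\pi_i$ be the law of $X_i$ given $Y_{\sim i}$.

Up to a term that does not depend on $Y_i$, the information density equals $\ln\big(p(Y_i|X_i)/P(Y_i|Y_{\sim i})\big)$. The denominator is the output law induced by $\pi_i$. The outputs are independent given $X^n$, so the Efron–Stein inequality [14] bounds the expected conditional variance by
$$\sum_i\mathbb E\,V(\pi_i)\le b_0n+b_1\sum_i\mathbb E\,I(\pi_i).$$
Finally,
$$\mathbb E\,I(\pi_i)=H(Y_i|Y_{\sim i})-H(Y_i|X_i)\le H(Y_i|Y^{i-1})-H(Y_i|X_i),$$
and the right sides sum to $I(X^n;Y^n)$. ∎

## Appendix B. Proof of Lemma 2

Let $\gamma=(1-\varepsilon_1-\varepsilon_2)/3$ and $c_0=\ln(1/\gamma)$. Since $\Pr[s_\ell<\gamma]\le\varepsilon_\ell+\gamma$, the event $\{s_1\ge\gamma,\ s_2\ge\gamma\}$ has probability at least $\gamma$. Draw $S$ conditionally on this event.

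Given $S$, draw $O_1$ and $O_2$ independently. Here $O_\ell=(\hat K_\ell,\tilde Y_\ell^n)$ has the law of the index and observation of the first successful level-$\ell$ decoder, conditioned on there being one. Call the resulting law $P'$, and use it for all entropies below. Let $A$ and $B$ be the two source segments.

*Source bounds.* The variable $O_2$ determines a reproduction of $B$ within distortion $D$. By (1) and Jensen's inequality,
$$\mathbb E\,D_{\rm KL}(P'_{B|A,O_2}\|P_B)\ge\mathbb E'\jmath(B)\ge(m_2-m_1)R-\sqrt{(m_2-m_1)\mathcal V/\gamma}.$$
Also $\mathbb E\,D_{\rm KL}(P'_{B|A}\|P_B)\le c_0$. Subtracting gives a lower bound on $I(B;O_2|A)$. The same argument applies to $A$ and to $(A,B)$, so
$$I(A;O_1)\ge nr_1,\qquad I(S;O_2)\ge nr_2,\qquad I(A;O_1)+I(S;O_2|A)\ge nr_2.\tag{24}$$

*Channel bounds.* Let $i$ be uniform on $[n]$ and independent of everything else. Put
$$U=(i,A,\tilde Y_2^{i-1},\tilde Y_{1,i+1}^n),\qquad X=X_i,\qquad\tilde Y_\ell=\tilde Y_{\ell,i}.$$
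The chain rule and the conditional independence of $O_1,O_2$ give
$$H(\tilde Y_\ell^n|S)\le nH(\tilde Y_\ell|U,X).\tag{25}$$
By construction, $P'(k,y^n|S)\le p(y^n|X^n)/\gamma$ at each level. Taking logarithms and expectations,
$$H(O_\ell|S)\ge-n\,\mathbb E\ln p(\tilde Y_\ell|X)-c_0=n\xi_\ell+nH(\tilde Y_\ell|U,X)-c_0.\tag{26}$$
Combining (25) and (26) gives
$$\ln K_\ell\ge H(\hat K_\ell|S,\tilde Y_\ell^n)\ge n\xi_\ell-c_0,\tag{27}$$
which proves (4). From (27) and (26) we also obtain
$$I(A;O_1)\le H(\tilde Y_1^n)-H(\tilde Y_1^n|A)+na_1,$$
$$I(S;O_2)\le H(\tilde Y_2^n)-nH(\tilde Y_2|U,X)+na_2,$$
$$I(S;O_2|A)\le H(\tilde Y_2^n|A)-nH(\tilde Y_2|U,X)+na_2.$$

We have $H(\tilde Y_\ell^n)\le nH(\tilde Y_\ell)$ and $H(\tilde Y_1^n|A)\ge nH(\tilde Y_1|U)$. Telescoping $H(\tilde Y_2^j,\tilde Y_{1,j+1}^n|A)$ over $j$ gives
$$H(\tilde Y_2^n|A)-H(\tilde Y_1^n|A)=n\big[H(\tilde Y_2|U)-H(\tilde Y_1|U)\big].$$
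Substituting these relations into (24) proves (5).

Finally, Carathéodory's theorem reduces $U$ to $2|\mathcal Y|+4$ values while preserving $P_{\tilde Y_1}$, $P_{\tilde Y_2}$, $\xi_1$, $\xi_2$, $H(\tilde Y_1|U)$, $H(\tilde Y_2|U)$ and $H(\tilde Y_2|U,X)$. ∎

## Appendix C. Proof of Lemma 3

Draw the words $U^n(i)$ independently. Given them, draw the words $X^n(i,j)$ independently from $P_{X|U}^n(\cdot|U^n(i))$. Give each $i$ an independent uniform label in $[J_1]$, and each $(i,j)$ an independent uniform label in $[J_2]$.

At level $\ell$, form $J_\ell$ groups of $N_\ell$ decoders. A decoder outputs the unique candidate that has its group's label and passes test $\ell$.

In the group with the correct label, the true candidate fails at every decoder with probability $\mathbb E(1-q_\ell)^{N_\ell}$. Otherwise, consider the first decoder in that group at which it passes. This decoder's observation is independent of the competing labels and of all codewords with a different first index. Given $U^n(i)$, it is also independent of the other words $X^n(i,j')$. A union bound over competitors gives (10) on average over codebooks, and hence for some codebook. ∎

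## Appendix D. Proof of Corollary 2

For achievability, take $U=X$ and let both $P_{X,\tilde Y_\ell}$ attain $\Gamma(\rho_1)$.

For the converse, take a law satisfying (4) and (5). If $\Gamma(\rho_2)=\Gamma(\rho_1)$, then (5b) suffices, so assume $\Gamma(\rho_2)>\Gamma(\rho_1)$. In (6), the objective is concave and the constraint is convex in the joint law. Thus $\Gamma$ is concave, and it is strictly increasing on $[0,\rho_1]$.

Inequality (5a) reads
$$\Gamma(\rho_1)\le\Psi(P_{X,\tilde Y_1})-I(X;\tilde Y_1|U).$$
Moreover, $D_{\rm KL}(P_{\tilde Y_1|X}\|p\mid P_X)=\xi_1-I(U;\tilde Y_1|X)$. Hence $P_{X,\tilde Y_1}$ attains $\Gamma(\rho_1)$, and both conditional informations vanish. It follows that inputs $x$ occurring with the same $u$ have the same law $P_{\tilde Y_1|X=x}$.

Such inputs also have the same channel row $p(\cdot|x)$. This is immediate if $\rho_1=0$. If $\rho_1>0$, the program (6) has a Lagrange multiplier $\mu$, which is positive because $\Gamma(\rho_2)>\Gamma(\rho_1)$. The optimizer therefore maximizes
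$$H(\tilde Y)+\mu H(\tilde Y|X)+(1+\mu)\,\mathbb E\ln p(\tilde Y|X).$$
Entropy has infinite slope at zero, so $P_{\tilde Y_1|X=x}$ has the same support as $p(\cdot|x)$ for every input that is used. Stationarity then gives, as functions of $y$,
$$p(y|x)^{1+\mu}\propto P_{\tilde Y_1}(y)\,P_{\tilde Y_1|X}(y|x)^\mu.$$
Thus the tilted row determines the channel row.

We can therefore write $p(\cdot|X)=p(\cdot|x(U))$ for some function $x(\cdot)$. Put
$$\xi'=D_{\rm KL}\big(P_{\tilde Y_2|U}\,\|\,p(\cdot|x(U))\mid P_U\big)=\xi_2-I(X;\tilde Y_2|U).$$
Replacing $X$ by $x(U)$ leaves $\Psi(P_{X,\tilde Y_2})$ unchanged, so (5b) gives $r_2\le\rho_2+\Gamma(\xi')$. Inequality (5c) gives $r_2\le\rho_2+\Gamma(\rho_1)+\rho_1-\xi'$. Use the first bound if $\xi'\le\rho_1$ and the second otherwise. ∎

## Appendix E. Proof of (23)

By symmetry, it suffices to consider inputs $P$ whose output bias $u=1-2\Pr[Y=1]$ lies in $[0,\zeta]$. Put $a(u)=\operatorname{artanh}u$ and $\psi(u)=\sum_{k\ge1}u^{2k}/(2k(2k-1))$. Direct calculation gives
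$$I(P)=C-\psi(u),\qquad\frac{V(P)}V=1+\frac{a(u)^2-2(\lambda/\zeta)\,u\,a(u)}{\lambda^2}.$$
Thus $\kappa(0)=V/C$ if and only if the function
$$F(u)=\frac{2\lambda}\zeta\,u\,a(u)-a(u)^2-\frac{\lambda^2}C\psi(u)$$
is nonnegative on $[0,\zeta]$. Since $\psi(\zeta)=C$, we have $F(\zeta)=0$. Expanding, $F(u)=\sum_{k\ge1}f_ku^{2k}/k$, where
$$f_k=\frac\lambda\zeta-\frac b{2k-1}-\sum_{i=1}^k\frac1{2i-1},\qquad b=\frac{\lambda^2}{2C}-\frac\lambda\zeta.$$
The inequality in (23) says that $f_1\ge0$. If it fails, then $F$ is negative near zero.

Suppose it holds. Since
$$f_{k+1}-f_k=\frac1{2k+1}\Big(\frac{2b}{2k-1}-1\Big),$$
the sequence $f_k$ may increase at first and then decreases to $-\infty$. Hence there is a $k_0\ge1$ with $f_k\ge0$ for $k\le k_0$ and $f_k<0$ for $k>k_0$. Every term of $F(u)/u^{2k_0}$ is then nonincreasing in $u$. This function vanishes at $\zeta$, so $F\ge0$ on $[0,\zeta]$. ∎
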